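\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Ind}{\mathbb{I}}

\title{Moving Majorities: Exact Limits on Label Preservation\\ under Recalibrated Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An annotation platform can save labor by canceling repeats that are likely to disagree with the majority vote. If it refits its risk model on the votes it kept, the majority itself can move. We determine how far, in a population model with binary labels, arbitrarily dependent workers, and exact risk estimates for all workers, including those currently pruned. Let $\delta$ be the minority report rate. For a fixed pruning rule trained on all accumulated data, the worst-case ratio of changed labels to $\delta$ after $T$ fits is $\frac{2}{1+\ln 2}\ln T+O(1)$. It is $\Theta(T^{1.383\ldots})$ if the threshold may be retuned. Both rates follow from recursions that give the exact ratio for every $T$. The extremal instances prune nearly all repeats on the affected tasks, and over a long enough horizon they reverse every label. We also bound the protection given by audits, by a cap on the prune rate, and by a guard on the votes already collected.
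\end{abstract}

\section{Introduction}

Labels for machine learning are commonly produced by sending each task to several workers and taking a majority vote. \citet{liao2025} propose to reduce the cost of this process by forecasting \emph{minority reports}, the responses that will disagree with the majority, and pruning high-risk repeats before they are executed. Their theory treats one task and a classifier with fixed error rates. Their rolling policy periodically recomputes minority reports from the retained votes and refits the classifier. On six days of data with a minority report rate of 4.2\%, hourly refitting prunes 35\% of repeats and changes fewer than 0.1\% of labels.

Refitting creates a feedback loop that the single-task theory does not cover. The classifier selects the voters, the voters determine the labels, and the labels define the minority reports on which the next classifier is trained. Moreover, pruning cancels assignments and does not ban workers. A worker who is pruned today can be retained tomorrow if the labels have moved toward that worker's answers.

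In this work, we ask how strong a label-preservation guarantee such a policy can have. We remove estimation error by giving the platform each worker's exact risk with respect to its own training labels. The worker pool and the task distribution never change, and no worker is strategic. We then compute the worst-case fraction of labels that differ from the unpruned majority, as a multiple of the minority report rate $\delta$. Table~\ref{tab:main} summarizes the answer.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
Training data & Fixed pruning rule & Retuned pruning rule\\
\midrule
Warm-up only & $2$ & $2$\\
Latest window & $2T$ & $3^T-1$\\
All windows so far & $\frac{2}{1+\ln 2}\ln T+O(1)$ & $\Theta(T^{\sigma})$\\
Audited share $\beta>0$, $T\to\infty$ & $\max\{2,1/\beta\}$ & $\frac{2}{2\beta-1}$ if $\beta>\frac12$, otherwise $\infty$\\
\bottomrule
\end{tabular}
\caption{Worst-case ratio of the fraction of changed labels in window $T$ to $\delta$, in the model of Section~\ref{sec:model}. Here $\sigma\approx1.383$ solves $\sigma=1+2^{-\sigma}$. The third row fixes the warm-up length. The last row assumes that refitting continues, in the sense of Proposition~\ref{prop:rates}(d).}
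\label{tab:main}
\end{table}

Within this model, our contributions are:
\begin{enumerate}
\item We find the exact worst-case ratio for every horizon, forgetting schedule, and audited share. For a fixed rule it satisfies a short recursion: the next value is $2$ plus the mean of the \emph{lower half} of the past values. The lower bound applies to every monotone rule that prunes completely from some risk below $1/2$ onward, so smoothing the threshold does not help.

\item We show that keeping all past data slows the drift but does not stop it, and that retuning the threshold can turn logarithmic drift into superlinear drift. The extremal instances prune almost the whole pool on the affected tasks.

\item We analyze two further safeguards. Retaining a fixed share $\kappa$ of the pool bounds the ratio by $4+\sqrt{2/\kappa}$ for all time, and the leading term is sharp as $\kappa\to0$. The retained-vote guard of \citet{liao2025} bounds the expected ratio by $8/3$ when workers arrive in random order. Under a suitable fixed order, our lower bound holds despite the guard.
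\end{enumerate}

\textbf{Notation.} We write $\Ind(E)$ for the indicator of $E$, $z^+=\max\{z,0\}$, and $e_s$ for the unit mass at index $s$. All functions are measurable.

\section{Related literature}

Many crowdsourcing methods judge workers against an aggregate of their own responses. Examples include latent-class estimation \citep{dawid1979}, removal of low-quality teachers \citep{dekel2009}, iterative elimination of spammers \citep{raykar2012}, and disagreement-based reputations \citep{jagabathula2017}. \citet{kalman2026} optimize stopping rules that reproduce the vote of a full ensemble, and \citet{alimohammadi2026} show that consensus-based penalties induce strategic conformity. We study reversible pruning of non-strategic workers, where the training set carries a memory of earlier labels.

The closest results concern data feedback loops. \citet{taori2023} assume that each round of training adds a bounded bias. They obtain an amplification factor of at most $1/\beta$ when a share $\beta$ of new data is clean, and their bound is harmonic when $\beta=0$. \citet{gerstgrasser2024} prove that accumulating data keeps the error of recursively trained linear regression bounded. We borrow from these papers the comparison between replacing, accumulating, and mixing in clean data. In our problem, a uniform per-round bound has to be proved, and it fails when the threshold is retuned. Even with that bound, an averaging recursion of the Taori--Hashimoto type gives only $2/\beta$ and $2\ln T+O(1)$. We obtain the exact constants and matching instances.

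Our work also relates to iterative reweighting. The descent argument behind Lemma~\ref{lem:risk} is the standard one for mean shift \citep{comaniciu2002}, concentration steps \citep{rousseeuw1999}, and iterative filtering \citep{dekerchove2010}. We use it to control how far the iterates travel. \citet{alon2016} bound the drift of a committee on a line whose members vote on replacements. Our sliding examples are similar in spirit, but the pool is fixed and membership is decided by estimated risk.

\section{How far can recalibration move the majority?}

In this section, we first model rolling pruning. We then derive the exact worst-case drift and its growth rates. All proofs are in the Electronic Companion (EC).

\subsection{A population model of rolling pruning}
\label{sec:model}

An \emph{instance} consists of a distribution $\nu$ of tasks $i$, a distribution $\mu$ of workers $j$, and responses $x_j(i)\in[0,1]$. Binary responses and finitely many workers describe a panel whose members are all planned for every task, with arbitrary dependence between their answers. A fractional response describes a worker type of which a share $x_j(i)$ answers `yes'.

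A \emph{labeling} $M$ assigns $0$ or $1$ to each task. We write $d(x,M)=\int|x-M|\,d\nu$, so that $d(x_j,M)$ is the rate at which worker $j$ disagrees with $M$. Given retention weights $\omega(j)\in[0,1]$ with $\int\omega\,d\mu>0$, the \emph{majority labeling} is $1$ where the $\omega$-weighted mean response exceeds $1/2$ and $0$ where it is below $1/2$. Ties are broken arbitrarily. The \emph{reference labeling} $M_0$ is the majority labeling for $\omega\equiv1$. The minority report propensity of task $i$ and the overall minority report rate are
\[
\phi(i)=\int|x_j(i)-M_0(i)|\,d\mu(j),\qquad \delta=\int\phi\,d\nu .
\]

After an unpruned warm-up, the platform produces a labeling $M_t$ in each window $t=1,2,\ldots$. The classifier for window $t$ gives weight $\alpha_{t,s}$ to data labeled by $M_s$, for $0\le s<t$, where
\begin{equation}\label{eq:memory}
\alpha_t=\beta e_0+(1-\beta)m_t,\qquad m_1=e_0,\qquad m_{t+1}=(1-\gamma_t)m_t+\gamma_te_t .
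\end{equation}
The \emph{audited share} $\beta\in[0,1)$ is the weight reserved for tasks annotated without pruning. The step sizes $\gamma_t\in[0,1]$ describe the memory of the classifier. A \emph{frozen} classifier has $\gamma_t=0$, and \emph{latest-window} training has $\gamma_t=1$. \emph{Cumulative} training after $w\ge1$ warm-up windows has $\gamma_t=1/(w+t)$; this is the schedule of \citet{liao2025} when windows have equal volume.

The risk of worker $j$ in window $t$ is the worker's minority report rate against the training labels,
\[
p_t(j)=\sum_{s<t}\alpha_{t,s}\,d(x_j,M_s).
\]
We assume that it is known for every worker. This idealizes large windows in which pruned workers are re-scored on a negligible share of tasks.

A \emph{policy} is a sequence of non-increasing rules $g_t:[0,1]\to[0,1]$. It retains worker $j$ with weight $\omega_t(j)=g_t(p_t(j))$, and $M_t$ is the resulting majority labeling. We consider only runs in which every window retains positive mass. The policy is \emph{stationary} if $g_t=g$ for all $t$. A rule has \emph{cutoff} $\tau$ if it is positive on $[0,\tau)$ and zero on $[\tau,1]$. The main example is the threshold rule $g(p)=\Ind(p<\tau)$. We add the retained-vote guard in Section~\ref{sec:guard}. Our quantity of interest is the \emph{drift}
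\[
D_t=d(M_t,M_0),
\]
the fraction of labels in window $t$ that differ from the reference.

\subsection{Exact worst-case drift}

For a sequence $z=(z_0,z_1,\ldots)$, define its mean and its lower-half mean under the training weights by
\[
A_t(z)=\sum_{s<t}\alpha_{t,s}z_s,\qquad
L_t(z)=\min\Big\{\sum_{s<t}\lambda_sz_s\;:\;0\le\lambda_s\le2\alpha_{t,s},\ \sum_{s<t}\lambda_s=1\Big\}.
\]
Let $R_t=\int\omega_tp_t\,d\mu\big/\int\omega_t\,d\mu$ be the mean risk of the retained workers. We first bound the drift in one window.

\begin{lem}\label{lem:step}
For any retention weights, $D_t\le2R_t+L_t(D)$.
\end{lem}

For $t=1$ this is Markov's inequality, since changing a label takes half of the retained votes. In later windows, a changed label becomes cheaper to sustain only once it occupies more than half of the training data. This is why only the lower half of the history appears.

We next bound the risk of the retained workers.

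\begin{lem}\label{lem:risk}
Every policy satisfies $R_t\le\delta+A_t(D)$. Every stationary policy satisfies $R_t\le\delta$.
\end{lem}

Under a stationary policy, the retained workers therefore always look at least as reliable as the original pool did, however far the labels have moved. The two lemmas lead to the sequences given by $K_0=H_0=0$ and
\begin{equation}\label{eq:rec}
K_t=2+L_t(K),\qquad H_t=2+2A_t(H)+L_t(H).
\end{equation}
They depend only on $\beta$ and the step sizes. Our main result is that they cannot be improved.

\begin{thm}\label{thm:fixed}
Fix $\beta$, the step sizes, and $T\ge1$.
\begin{enumerate}
\item[(a)] Every stationary policy satisfies $D_T\le\min\{1,K_T\delta\}$ on every instance.
\item[(b)] For every stationary policy with cutoff $\tau\in(0,1/2)$ and every $\xi>0$, there is an instance with at most $T+1$ worker types such that $|\phi(i)-\tau|<\xi$ for every task and
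\[
D_T\ge\min\{1,K_T\tau\}-\xi .
\]
If $K_T\tau>1$, then $D_T=1$. For a threshold rule, the instance can be realized by a finite panel with binary responses.
\end{enumerate}
In particular, the supremum of $D_T/\delta$ over instances and stationary policies is $K_T$.
\end{thm}

The instance has a large bulk of workers, whose errors are spread evenly over tasks, and a chain of small groups. The bulk is just noisy enough to be pruned. Each group disagrees with the reference on more tasks than the one before it, and it falls below the cutoff only after its predecessors have shifted the training labels. It then outvotes them.

A platform may also retune its rule between windows, for example to follow a changing budget. This weakens the guarantee considerably.

\begin{thm}\label{thm:retuned}
Fix $\beta$, the step sizes, and $T\ge1$. Every policy satisfies $D_T\le H_T\delta$ on every instance. The supremum of $D_T/\delta$ over instances and sequences of threshold rules is $H_T$.
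\end{thm}

\begin{example}
Suppose that the classifier is fitted separately on each of several observable task classes. Our upper bounds apply to each class and, being linear in $\delta$, to their mixture. Now let 65\% of tasks form a class on which workers are unanimous, and let the rest follow Theorem~\ref{thm:fixed}(b) with threshold $\tau=0.12$. The overall minority report rate is about 4.2\%, and at most 35\% of repeats are pruned. If $K_T>1/0.12$, then 35\% of all labels are reversed in window $T$. Under latest-window training without audits, $T=5$ suffices.
\end{example}

These instances also show where the single-task theory of \citet{liao2025} stops. Take $M_0$ as the ground truth. Every task has $\phi(i)\approx\tau<1/2$, so the error of $n$ uniformly drawn repeats decays exponentially in $n$. The classifier is perfectly calibrated to its training labels. Yet on a reversed task, a retained vote is wrong with probability above $1/2$, and no number of retained repeats brings the error below $1/2$. Their assumption that the true positive rate is at least the false positive rate fails on these tasks. It is not implied by calibration to the platform's own labels.

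\subsection{Growth rates}

We now solve the recursions in the cases listed in Table~\ref{tab:main}.

\begin{prop}\label{prop:rates}
The sequences $K$ and $H$ are non-decreasing. Moreover:
\begin{enumerate}
\item[(a)] For a frozen classifier, $K_T=H_T=2$.
\item[(b)] For latest-window training with $\beta=0$, $K_T=2T$ and $H_T=3^T-1$.
\item[(c)] For cumulative training with $\beta=0$,
\[
\frac{2}{1+\ln2}\ln\frac{w+T-1}{w+1}\;\le\;K_T\;\le\;2+\frac{2}{1+\ln2}\ln\frac{w+T-1}{w}.
\]
For fixed $w$, $H_T=\Theta(T^\sigma)$, where $\sigma\approx1.383$ solves $\sigma=1+2^{-\sigma}$.
\item[(d)] If $\beta>0$ and $\sum_t\gamma_t=\infty$, then $K_T\to\max\{2,1/\beta\}$. In this case $H_T\to2/(2\beta-1)$ if $\beta>1/2$, and $H_T\to\infty$ otherwise.
\end{enumerate}
\end{prop}

By part (c), cumulative training is governed by the ratio of the horizon to the warm-up. With a 36-hour warm-up and equal hourly volumes, \eqref{eq:rec} gives $K_T<3$ throughout the first six days. A study of that length therefore says little about long-run drift. By part (d), any positive audited share bounds the ratio for a fixed rule, while arbitrary retuning requires auditing more than half of the training data.

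\section{Safeguards against drift}

The instances above prune almost the whole pool on the affected tasks. In this section, we study two restrictions that limit such pruning.

\subsection{A cap on the prune rate gives a square-root bound}

The \emph{fixed-rate policy} with retention $\kappa\in(0,1)$ keeps the share $\kappa$ of workers with the lowest risk. Formally, $\omega_t$ minimizes $\int\omega p_t\,d\mu$ subject to $0\le\omega\le1$ and $\int\omega\,d\mu=\kappa$. Markov's inequality gives $D_T\le2\delta/\kappa$. The true worst case is much smaller when $\kappa$ is small.

\begin{thm}\label{thm:floor}
~
\begin{enumerate}
\item[(a)] For all instances, $\beta$, step sizes, and $T$, the fixed-rate policy satisfies $D_T\le(4+\sqrt{2/\kappa})\,\delta$. A stationary policy that retains mass at least $\kappa$ in every window satisfies $D_T\le(4+\sqrt{8/\kappa})\,\delta$.
\item[(b)] If $\beta=0$ and $\sum_t\gamma_t=\infty$, there are instances with a continuum of workers on which the fixed-rate policy has $\lim_TD_T/\delta\ge(1-o(1))\sqrt{2/\kappa}$ as $\kappa\to0$.
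\end{enumerate}
\end{thm}

Intuitively, the majority needs supporters at every distance from the reference along its path. Their total contribution to $\delta$ is quadratic in the length of the path. The next example shows the same sliding behavior at a moderate prune rate.

\begin{example}
Let tasks $i$ and workers $u$ be uniform on $[0,1]$. Worker $u$ answers `yes' when $i<Q(u)=0.15(u+0.1u^2)$, so workers differ only in strictness. Then $\delta=4.125\%$. Take $\kappa=0.65$, latest-window training, and $\beta=0$.

If the current labeling is $\Ind(i<z)$, the policy retains the interval $[v,v+\kappa]$ of workers with $Q(u)$ closest to $z$. The next boundary is $z'=Q(v+\kappa/2)$. If $v>0$, then $Q(v)+Q(v+\kappa)\le2z$, with equality when also $v+\kappa<1$. Hence $z'\le z-0.015\kappa^2/4$, with equality in the same case.

Starting from $z=Q(1/2)$, the first fit loses 2.0\% of the positive labels, and a frozen classifier stays there with $F_1\approx0.99$. With refitting, the boundary falls until it reaches $Q(\kappa/2)$ in window 18. At the same 35\% prune rate, 36\% of the positive labels are then lost and $F_1\approx0.78$.
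\end{example}

\subsection{The retained-vote guard depends on arrival order}
\label{sec:guard}

Consider a finite panel with binary responses whose members arrive one at a time. The \emph{guard} of \citet{liao2025} allows a repeat to be pruned only if its task already has at least three retained votes with a minority fraction below $1/5$.

\begin{thm}\label{thm:guard}
Suppose that pruning is subject to the guard.
\begin{enumerate}
\item[(a)] Suppose that, given a task and its responses, workers arrive in uniformly random order, and that pruning decisions use no information about the order of future arrivals. Then the expected fraction of changed labels is at most $8\delta/3$, for any classifier and any training history.
\item[(b)] For every fixed threshold $\tau\in(0,1/2)$, the bounds on $\phi$ and $D_T$ in Theorem~\ref{thm:fixed}(b) are attained by a finite panel that arrives in the same order on every task.
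\end{enumerate}
\end{thm}

Thus the guard gives a guarantee that is uniform in time when the votes it forces are a random sample of the pool. This condition need not hold when workers choose their own shifts.

\section{Conclusion and discussion}

We have determined the best label-preservation guarantee, in terms of the minority report rate, for recalibrated pruning with exact risks. Exact estimation and the accumulation of data do not give a ratio that is bounded in time. An audited share with a fixed rule does, as do a fixed prune rate and a guard with randomized arrivals. Monitoring the mean risk of retained workers is no substitute, since under a fixed rule it never exceeds $\delta$.

These are worst-case results, and they do not contradict the measurements of \citet{liao2025}. Our lower bounds use the re-scoring of pruned workers, whereas their implementation estimates worker and crop effects from executed responses only. Our labels are also majorities of the whole retained pool. Finding the exact drift when each task receives a small random panel, and when risks are estimated from censored data, remains open.

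\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\thelem}{EC.\arabic{lem}}
\begin{center}\Large Electronic Companion\end{center}

\section{Proofs}

Section~\ref{ec:support} collects supporting facts and the construction behind the main lower bounds. Section~\ref{ec:exact} proves the exact drift results, Section~\ref{ec:rates} the growth rates, and Section~\ref{ec:safe} the results on safeguards. By exchanging `yes' and `no' task by task, we assume throughout that $M_0\equiv0$.

\subsection{Supporting Results for Theorems~\ref{thm:fixed} and~\ref{thm:retuned}}
\label{ec:support}

We use four elementary facts. First, a majority label minimizes the weighted disagreement on each task. Hence $\int\omega_t\,d(x_j,M_t)\,d\mu\le\int\omega_t\,d(x_j,M_s)\,d\mu$ for all $s$. By \eqref{eq:memory},
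\[
p_{t+1}(j)-p_t(j)=(1-\beta)\gamma_t\Big[d(x_j,M_t)-\sum_{s<t}m_{t,s}\,d(x_j,M_s)\Big].
\]
Averaging the preceding inequality over $s$ therefore gives
\begin{equation}\label{eq:descent}
\int\omega_t\,d(x_j,M_t)\,d\mu\le\int\omega_tp_t\,d\mu,\qquad
\int\omega_tp_{t+1}\,d\mu\le\int\omega_tp_t\,d\mu .
\end{equation}

Second, let $f_t(i)=\sum_{s<t}\alpha_{t,s}M_s(i)$. Then
\begin{equation}\label{eq:riskf}
p_t(j)=\int\big[x_j(1-f_t)+(1-x_j)f_t\big]\,d\nu .
\end{equation}
The integrand is affine in the response. Comparing its values at $1/2$ and $1$ shows that
\begin{equation}\label{eq:half}
x(1-f)+(1-x)f\;\ge\;\min\{\tfrac12,1-f\}=\tfrac12\big[1-(2f-1)^+\big]\qquad\text{for }x\in[\tfrac12,1].
\end{equation}

Third, the minimizer defining $L_t(z)$ fills the smallest values of $z$ first. If $F(u)=\sum_s\alpha_{t,s}\Ind(z_s>u)$, it leaves mass $(2F(u)-1)^+$ on values above $u$. Thus, for $z\ge0$,
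\begin{equation}\label{eq:layer}
A_t(z)=\int_0^\infty F(u)\,du,\qquad L_t(z)=\int_0^\infty(2F(u)-1)^+\,du .
\end{equation}
Both functionals are monotone and positively homogeneous in $z$.

Fourth, $\alpha_{t+1}$ is obtained from $\alpha_t$ by moving mass to index $t$. If $0\le z_0\le\dots\le z_t$, this can only increase $F$, so
\begin{equation}\label{eq:mono}
A_{t+1}(z)\ge A_t(z),\qquad L_{t+1}(z)\ge L_t(z).
\end{equation}
Since $K_1=H_1=2$, induction shows that $K$ and $H$ are non-decreasing.

The following lemma realizes a prescribed drift sequence.

\begin{lem}\label{lem:build}
Let $0=a_0<a_1\le\dots\le a_T\le1$ and $h\in(0,1/2)$. Put $c_t=(a_t-L_t(a))/2$, and let $t^\circ$ be the first index with $a_{t^\circ}=a_t$. Suppose that, for $1\le t\le T$, the rule $g_t$ has a cutoff $\tau_t$ satisfying
\begin{enumerate}
\item[(i)] $c_{t^\circ}<\tau_t$;
\item[(ii)] $\tau_t\le c_t+(a_u-a_t)/2$ whenever $a_u>a_t$;
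\item[(iii)] $\tau_t\le h+(1-2h)A_t(a)$.
\end{enumerate}
Then, for every $\xi>0$, there is an instance with at most $T+1$ worker types such that $|\phi(i)-h|<\xi$ for all $i$ and $D_t=a_t$ for all $t\le T$. If the $g_t$ are threshold rules and $h$ is rational, it can be realized by a finite panel with binary responses.
\end{lem}

\begin{proof}
Let tasks be uniform on $[0,1)$. Define target labelings $N_t(i)=\Ind(i<a_t)$ and $F_t=\sum_{s<t}\alpha_{t,s}N_s$. The function $F_t$ vanishes outside $[0,a_t)$, and it is pointwise non-decreasing in $t$ by the fourth fact. By \eqref{eq:half} and \eqref{eq:layer},
\begin{equation}\label{eq:cost}
\int_0^{a_u}\min\{\tfrac12,1-F_t(i)\}\,di=\frac{a_u-L_t(a)}2=c_t+\frac{a_u-a_t}{2}\qquad\text{for }u\ge t.
\end{equation}

By (i), we can choose a rational $\zeta\in(0,1/2)$ with $c_{t^\circ}+\zeta<\tau_t$ for all $t$. For each $u\in\{1,\dots,T\}$ with $u=u^\circ$, create a type $u$ with mass $\mu_u=\varepsilon^{T+1-u}$ and responses
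\[
x_u(i)=\begin{cases}
1,& i<a_u\text{ and }F_u(i)>1/2,\\
1/2+\zeta,& i<a_u\text{ and }F_u(i)\le1/2,\\
0,& i\ge a_u.
\end{cases}
\]
The remaining mass forms the \emph{bulk}, whose response is $h$ on every task. We take a rational $\varepsilon>0$ with
\[
2\varepsilon<\min\{\xi,\tfrac12-h\},\qquad \varepsilon<\zeta\min_{t\le T}g_t(c_{t^\circ}+\zeta).
\]
The types other than the bulk have total mass at most $2\varepsilon$. Hence $M_0\equiv0=N_0$ and $|\phi(i)-h|<\xi$.

Assume that $M_s=N_s$ for all $s<t$, so that $f_t=F_t$. We compute the risks in window $t$ from \eqref{eq:riskf}.
\begin{itemize}
\item The bulk has risk $h+(1-2h)A_t(a)$ and is pruned by (iii).
\item A type $u>t^\circ$ has $a_u>a_t$. By \eqref{eq:half} and \eqref{eq:cost}, its risk is at least $c_t+(a_u-a_t)/2$, so it is pruned by (ii).
\item In window $t^\circ$, type $t^\circ$ attains the minimum in \eqref{eq:half} to within $\zeta$ on $[0,a_t)$ and has no disagreement elsewhere. Its risk then is at most $c_{t^\circ}+\zeta$. Its risk in window $t$ is no larger, because $F_t\ge F_{t^\circ}$, both vanish outside $[0,a_t)$, and its response exceeds $1/2$ on that interval. So it is retained with weight at least $g_t(c_{t^\circ}+\zeta)$.
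\end{itemize}
The types $u<t^\circ$ have total mass at most $2\varepsilon\mu_{t^\circ}$. For $i<a_t$, it follows that
\begin{equation}\label{eq:margin}
\int\omega_t(j)\big(x_j(i)-\tfrac12\big)\,d\mu\;\ge\;\big(\zeta\,g_t(c_{t^\circ}+\zeta)-\varepsilon\big)\mu_{t^\circ}>0 .
\end{equation}
For $i\ge a_t$, every retained response is $0$. Thus $M_t=N_t$, which completes the induction.

For the last claim, let $q$ be a common denominator of the response values. Split each type into $q$ equal subtypes and each task into $q$ equally likely copies. Subtype $k$ of type $j$ answers $1$ on copy $l$ of task $i$ if and only if $(k+l)\bmod q<q\,x_j(i)$. On each copy, a share $x_j(i)$ of the type answers $1$, and each subtype answers $1$ on a share $x_j(i)$ of the copies. By induction, all labels and risks are unchanged. The masses are rational, so replicating workers gives an equally weighted finite panel.
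\end{proof}

\subsection{Proofs for Exact Drift Results}
\label{ec:exact}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $q(i)$ be the retained mean response and let $\rho=q(1-f_t)+(1-q)f_t\ge0$. By \eqref{eq:riskf}, $\int\rho\,d\nu=R_t$. If $M_t(i)=1$, then $q(i)\ge1/2$. So \eqref{eq:half} gives
\[
M_t\le2\rho+(2f_t-1)^+
\]
on every task. Let $\lambda$ attain $L_t(D)$. Since $\lambda_s\le2\alpha_{t,s}$,
\[
1-\sum_s\lambda_sM_s=\sum_s\lambda_s(1-M_s)\le2(1-f_t).
\]
Hence $(2f_t-1)^+\le\sum_s\lambda_sM_s$. Integrating over tasks yields $D_t\le2R_t+\sum_s\lambda_sD_s=2R_t+L_t(D)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Because $g_t$ is non-increasing, $g_t(p_t)$ and $p_t$ have non-positive covariance under $\mu$. Together with the triangle inequality, this gives $R_t\le\int p_t\,d\mu\le\delta+A_t(D)$.

For a stationary policy, let $G(p)=\int_0^pg(u)\,du$. This function is concave, and
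\begin{equation}\label{eq:tangent}
G(p')\le G(p)+g(p)(p'-p)\qquad\text{for all }p,p'\in[0,1].
\end{equation}
By \eqref{eq:tangent} and \eqref{eq:descent}, $\int G(p_t)\,d\mu$ is non-increasing in $t$. Therefore
\[
\int G(p_t)\,d\mu\le\int G(p_1)\,d\mu\le G(\delta)\le\int G(p_t)\,d\mu+\int g(p_t)(\delta-p_t)\,d\mu .
\]
The second step is Jensen's inequality with $\int p_1\,d\mu=\delta$, and the third is \eqref{eq:tangent}. So the last integral is non-negative, which means that $R_t\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) If $D_s\le K_s\delta$ for all $s<t$, then Lemmas~\ref{lem:step} and~\ref{lem:risk} give $D_t\le2\delta+\delta L_t(K)=K_t\delta$.

(b) Let $T'$ be the first index $t\le T$ with $K_t\tau>1$, or $T'=T+1$ if there is none. Choose $b\in(0,\tau)$ so close to $\tau$ that:
\begin{itemize}
\item $K_T(\tau-b)<\xi$;
\item $K_{T'}b>1$ if $T'\le T$;
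\item $(K_u-K_t)b\ge2(\tau-b)$ whenever $t,u\le T$ and $K_u>K_t$.
\end{itemize}
Set $a_t=\min\{1,K_tb\}$, and take a rational $h\in[\tau,\tau+\xi/2)$ with $h<1/2$. We verify the conditions of Lemma~\ref{lem:build} with $\tau_t=\tau$.

For $t\le\min\{T',T\}$ we have $L_t(a)=bL_t(K)$. Hence $c_t\le b$, with equality if $t<T'$. Since always $t^\circ\le T'$, condition (i) holds.

If $a_u>a_t$, then $t<T'$, so (ii) asks that $a_u-a_t\ge2(\tau-b)$. For $u<T'$, this holds by the choice of $b$. For $u\ge T'$, we use $K_t\tau\le1$ and $K_t\ge2$ to obtain $a_u-a_t=1-K_tb\ge K_t(\tau-b)\ge2(\tau-b)$.

Condition (iii) holds because $\tau\le h<1/2$. The lemma, applied with $\xi/2$, gives an instance with $|\phi(i)-\tau|<\xi$ and $D_T=\min\{1,K_Tb\}$, as required. The statement about the supremum follows by taking $\tau<1/K_T$ and $\xi\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:retuned}]
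Lemmas~\ref{lem:step} and~\ref{lem:risk} give $D_t\le2\delta+2A_t(D)+L_t(D)$. By induction, $D_t\le H_t\delta$.

For the lower bound, let $b>0$ be small and put $a_t=H_tb$. Then $c_t=b+A_t(a)$, which is non-decreasing in $t$ by \eqref{eq:mono}. Set
\[
\tau_t=c_t+b^2,\qquad h=\frac{b+b^2}{1-2H_Tb}.
\]
For small $b$, we have $a_T\le1$ and $h<1/2$. Condition (i) of Lemma~\ref{lem:build} holds since $c_{t^\circ}\le c_t$. Condition (ii) holds for small $b$, because each positive gap $a_u-a_t$ is a fixed multiple of $b$. Condition (iii) reads $b+b^2\le h(1-2A_t(a))$ and follows from $A_t(a)\le H_Tb$. The lemma with $\xi=b^2$ gives $D_T/\delta\ge H_Tb/(h+b^2)$, which tends to $H_T$ as $b\to0$.
\end{proof}

\subsection{Proofs for Growth Rates}
\label{ec:rates}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
Monotonicity was shown after \eqref{eq:mono}. In (a), $\alpha_t=e_0$, so $A_t$ and $L_t$ vanish on both sequences. In (b), $\alpha_t=e_{t-1}$, so $K_t=2+K_{t-1}$ and $H_t=2+3H_{t-1}$.

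\textbf{Part (c), fixed rule.} Put $k_n=0$ for $0\le n<w$ and $k_{w+t-1}=K_t$ for $t\ge1$. In window $t$, with $n=w+t-1$, the training weights are uniform over the values $k_0\le\dots\le k_{n-1}$. For $V$ uniform on $(0,1)$, recursion \eqref{eq:rec} becomes
\[
k_n=2+\mathbb E\,k_{\lfloor nV/2\rfloor}\qquad(n\ge w).
\]
Let $V_1,V_2,\ldots$ be independent copies of $V$, and define $X_0=n$ and $X_r=\lfloor X_{r-1}V_r/2\rfloor$. Then $k_n=2\,\mathbb EN$, where $N$ is the first $r$ with $X_r<w$.

Let $Y_r=n\prod_{l\le r}(V_l/2)$, and let $N(v)$ be the first $r$ with $Y_r<v$. Induction gives $0\le Y_r-X_r<2$. As $X_r$ and $w$ are integers, $N(w+1)\le N\le N(w)$.

The increments of $-\ln Y_r$ are independent, each equal to $\ln2$ plus a standard exponential variable. By memorylessness, the overshoot of this walk over a level at or above its start has mean at most $1+\ln2$. Wald's identity therefore gives
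\[
\ln\frac nv\le(1+\ln2)\,\mathbb EN(v)\le\ln\frac nv+1+\ln2\qquad(v\le n).
\]
The left inequality is trivial for $v>n$. Taking $v=w+1$ on the left and $v=w$ on the right proves the bounds on $K_T$.

\textbf{Part (c), retuned rule.} Put $z_n=1$ for $0\le n<w$ and $z_{w+t-1}=H_t+1$, and let $z(u)=z_{\lfloor u\rfloor}$. Then $z_n=(\mathcal Sz)(n)$ for $n\ge w$, where
\[
(\mathcal S\psi)(n)=\frac2n\int_0^n\psi(u)\,du+\frac2n\int_0^{n/2}\psi(u)\,du .
\]
This operator multiplies the power $u^a$ by $(2+2^{-a})/(a+1)$. The factor is $3$ at $a=0$, $5/4$ at $a=1$, and $1$ at $a=\sigma\in(1,3/2)$.

We claim that $z_n\le8n^\sigma$ for all $n\ge1$. This is clear for $n<w$. Let $n\ge w$ and assume it for smaller positive indices. Since $z_0=1$ and $2^\sigma(\sigma+1)<8$, we have $\int_0^vz(u)\,du\le\int_0^v8u^\sigma du$ for $v\in[1/2,1]$. The induction hypothesis extends this to $v\in[1/2,n]$. Taking $v=n$ and $v=n/2$ proves the claim.

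For the lower bound, let $\psi(u)=u^\sigma+u$. On $[0,n]$ we have $\psi(u)-\psi(\lfloor u\rfloor)\le\sigma n^{\sigma-1}+1$. Hence, for all $n$ beyond some constant $n_0$,
\[
\big(\mathcal S\psi(\lfloor\cdot\rfloor)\big)(n)\ge\psi(n)+\frac n4-3(\sigma n^{\sigma-1}+1)\ge\psi(n).
\]
Choose $c>0$ with $z_n\ge c\psi(n)$ for $n\le\max\{n_0,w\}$. By induction, the same inequality holds for all $n$. Thus $H_T=\Theta(T^\sigma)$.

\textbf{Part (d).} Let $c_K=(1-2\beta)^+$ and $c_H=2(1-\beta)+(1-2\beta)^+$. Since $\alpha_{t,0}\ge\beta$ and the sequences are non-decreasing,
\[
K_t\le2+c_KK_{t-1},\qquad H_t\le2+c_HH_{t-1}.
\]
So each sequence is bounded if its coefficient is below $1$.

Now suppose that one of the sequences, with coefficient $c$, has a finite limit $z_\infty$. Because $\sum_t\gamma_t=\infty$, the weight of $m_t$ on any fixed finite set of indices tends to $0$. The distribution of the past values under $\alpha_t$ therefore converges to mass $\beta$ at $0$ and mass $1-\beta$ at $z_\infty$. Passing to the limit in \eqref{eq:rec} by means of \eqref{eq:layer} gives $z_\infty=2+cz_\infty$.

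Hence the limit is $2/(1-c)$ if $c<1$ and is infinite otherwise. Substituting $c_K$ and $c_H$ completes the proof.
\end{proof}

\subsection{Proofs for Safeguard Results}
\label{ec:safe}

\begin{proof}[Proof of Theorem~\ref{thm:floor}(a)]
For a stationary policy, set $b=\delta$. For the fixed-rate policy, set $b=R_1\le\delta$. In both cases $R_t\le b$ for all $t$. In the first case this is Lemma~\ref{lem:risk}. In the second, the choice of $\omega_{t+1}$ and \eqref{eq:descent} give $\kappa R_{t+1}\le\int\omega_tp_{t+1}\,d\mu\le\kappa R_t$. If $b=0$, then Lemma~\ref{lem:step} gives $D_T=0$. We may therefore assume that $b>0$ and $D_T>4b$.

Write $y_j=d(x_j,M_0)$, so that $\int y\,d\mu=\delta$ and $|y_j-D_s|\le d(x_j,M_s)$. Fix $c\in[0,D_T)$, and let $t$ be the first window with $D_t>c$. Then $A_t(D)\le c<D_t$. We have $|y_j-A_t(D)|\le p_t(j)$. Using this and \eqref{eq:descent}, respectively,
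\[
\int\omega_t|y-A_t(D)|\,d\mu\le b\int\omega_t\,d\mu,\qquad
\int\omega_t|y-D_t|\,d\mu\le b\int\omega_t\,d\mu .
\]
By convexity, the same bound holds for $|y-c|$. Since $\omega_t\le1$ and $\int\omega_t\,d\mu\ge\kappa$,
\[
\int(2b-|y-c|)^+\,d\mu\ge\int\omega_t\,(2b-|y-c|)\,d\mu\ge\kappa b .
\]
Multiply by $c-4b$ and integrate over $c\in[4b,D_T)$. The function $c\mapsto(2b-|y-c|)^+$ has integral $4b^2$, and $c-4b\le y-2b$ on its support. Therefore
\begin{equation}\label{eq:quad}
(D_T-4b)^2\le\frac{8b}{\kappa}\int(y-2b)^+\,d\mu .
\end{equation}
The integral is at most $\delta$, which proves the bound for stationary policies.

For the fixed-rate policy with $\kappa>1/2$, a changed label requires $\phi(i)\ge\kappa/2$, so $D_T\le2\delta/\kappa\le4\delta$. Let $\kappa\le1/2$. In window $1$, there is a level $\tau\ge b$ such that the retained mass has $y\le\tau$ and the pruned mass has $y\ge\tau$. We claim that $\int\min\{y,2b\}\,d\mu\ge b$. If $\tau\le2b$, the retained mass contributes $\kappa b$ and the pruned mass at least $(1-\kappa)b$. If $\tau>2b$, the pruned mass alone contributes $2b(1-\kappa)\ge b$.

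Thus the integral in \eqref{eq:quad} is at most $\delta-b$. It follows that $(D_T-4b)^2\le8b(\delta-b)/\kappa\le2\delta^2/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}(b)]
\textbf{The instance.} Let $\kappa<1/2$, $U=\sqrt{2/\kappa}>2$, and $\theta=U^{-1/2}$. For $u\in[0,U]$, define
\[
y(u)=2b\Big(u-\frac{1-e^{-\theta u}}{\theta}\Big),\qquad \eta(u)=be^{-\theta u},\qquad h=b(1+4\theta),
\]
where $b>0$ is small enough that $y(U)\le1/2$ and $h<1/4$. The function $y$ is strictly increasing, and $y(u)\le\min\{2bu,\,b\theta u^2\}$.

Tasks are uniform on $[0,1)$. Workers $u\in[0,U]$ have density $\kappa/2$, and hence total mass $1/U<1/2$. Worker $u$ responds $\Ind(i<y(u))$ on $[0,1/2)$ and $2\eta(u)$ on $[1/2,1)$. The remaining workers form a bulk that responds $0$ on $[0,1/2)$ and $2h$ on $[1/2,1)$. Then $M_0\equiv0$, every majority labeling vanishes on $[1/2,1)$, and
\begin{equation}\label{eq:deltaline}
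\delta\le h+\frac\kappa2\int_0^U2bu\,du=b(2+4\theta).
\end{equation}

\textbf{The retained workers form an interval.} Suppose that $M_s=\Ind(i<D_s)$ almost everywhere for all $s<t$. The bulk has risk $h+A_t(D)$, and
\[
p_t(u)=\eta(u)+\sum_{s<t}\alpha_{t,s}|y(u)-D_s| .
\]
The workers in $[0,2]$ have mass $\kappa$ and satisfy $\eta+y<h$. Their risks are below that of the bulk, so the bulk is pruned.

For $u>0$, the right derivative of $p_t$ divided by $y'(u)$ equals
\[
\sum_{s<t}\alpha_{t,s}\big(2\,\Ind(y(u)\ge D_s)-1\big)-\frac{\theta}{2(e^{\theta u}-1)},
\]
which is strictly increasing in $u$. So $p_t$ first strictly decreases and then strictly increases, where the second part may be empty. Up to a null set, the retained workers form an interval $[v_t,v_t+2]$. Hence $M_t=\Ind(i<D_t)$ almost everywhere, with $D_t=y(v_t+1)$.

\textbf{The interval slides to the end.} Define
\[
\Delta(v,z)=\eta(v+2)-\eta(v)+|y(v+2)-z|-|y(v)-z|,
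\]
and let $\Delta_t(v)=p_t(v+2)-p_t(v)=\sum_s\alpha_{t,s}\Delta(v,D_s)$. Since $\tanh(\theta/2)<\theta/2$, direct calculation gives
\begin{equation}\label{eq:slide}
\Delta\big(v,y(v+1)\big)=2be^{-\theta(v+1)}\Big[\frac{2(\cosh\theta-1)}{\theta}-\sinh\theta\Big]<0 .
\end{equation}
By continuity of $p_t$, we have $\Delta_t(v_t)\le0$ if $v_t>0$, and $\Delta_t(v_t)\ge0$ if $v_t<U-2$. Moreover, $\Delta_t(v)\le0$ implies $v_t\ge v$, because every worker to the left of $v$ then has a higher risk than all workers in $[v,v+2]$.

If $v_t>0$, then \eqref{eq:slide} gives
\[
\Delta_{t+1}(v_t)=(1-\gamma_t)\Delta_t(v_t)+\gamma_t\Delta\big(v_t,y(v_t+1)\big)\le0 .
\]
So $v_{t+1}\ge v_t$, which is also trivially true if $v_t=0$. Let $v_\infty$ be the limit. Since $\sum_t\gamma_t=\infty$ and $\Delta$ is continuous, $\Delta_t(v_t)$ converges to $\Delta(v_\infty,y(v_\infty+1))<0$. This rules out $v_\infty<U-2$.

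Therefore $D_t\to y(U-1)\ge2b(U-1-1/\theta)$. By \eqref{eq:deltaline},
\[
\lim_{T\to\infty}\frac{D_T}{\delta}\ge\frac{U-1-\sqrt U}{1+2/\sqrt U}=(1-o(1))\sqrt{2/\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guard}]
(a) Fix a task $i$. Call a vote \emph{wrong} if it differs from the reference, and \emph{right} otherwise. Call an arrival \emph{forced} if the guard forbids pruning it. We first show that if the label changes, then some nonempty initial segment of the forced votes has a wrong fraction of at least $3/8$.

A change requires some pruning, so at least three votes are retained, and at least half of the retained votes are wrong. Let $n_2\ge3$ be the first retained count at which at least half are wrong. If the first $n_2$ retained votes are all forced, we are done.

Otherwise, let the last unforced one among them be retained vote number $n_1+1$. Then $3\le n_1<n_2$. Let $e$ and $r$ count the wrong and right votes among the first $n_1$. The wrong votes are the minority at that point, so the guard implies $r\ge4e+1$. If $e=0$, then $r\ge3$. In either case, $e+1\le2r/5$.

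Let $r'\ge r$ count the right votes among the first $n_2$. At least $r'$ of these $n_2$ votes are wrong, and at most $e+1$ of the wrong ones are unforced. The forced votes so far thus include at least $3r'/5$ wrong votes and at most $r'$ right ones. Their wrong fraction is at least $3/8$.

To bound the probability of this event, we use a form of predictable sampling \citep[cf.][]{kallenberg1988}. List the workers in uniformly random order. Draw each forced arrival from the front of the unused list, and every other arrival from the back. The past determines whether the next arrival is forced, and given the past, the unused list is uniformly ordered. Each arrival is therefore uniform among the remaining workers, so this procedure has the law of the original process.

The forced votes now form a prefix of the list. The wrong fractions of the prefixes form a non-negative reverse martingale with mean $\phi(i)$. By Doob's maximal inequality, one of them reaches $3/8$ with probability at most $8\phi(i)/3$. Integrating over tasks proves the claim.

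(b) Take the finite panel from Theorem~\ref{thm:fixed}(b), and add three workers who always answer $0$. Replicate the original workers until three votes affect neither the reference labels, nor the strict margin \eqref{eq:margin}, nor the strict bound on $|\phi(i)-\tau|$. On every task, the three new workers arrive first, then the bulk, and then the other types in decreasing order of index.

We repeat the induction of Lemma~\ref{lem:build}. In window $t$, the first three votes are unanimous, so the guard permits pruning. The bulk and all types $u>t^\circ$ arrive next and are pruned, which leaves the retained votes unchanged. All workers of type $t^\circ$ are then retained, because their risk is below $\tau$. The guard may force votes from types $u<t^\circ$, but \eqref{eq:margin} holds whichever of those votes are kept. For $i\ge a_t$, all retained votes are $0$. Hence $M_t=N_t$ for all $t\le T$.
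\end{proof}

\end{document}
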